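\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rad}{\mathrm{Rad}}

\begin{document}
\title{A Law of Robustness for Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting $n$ noisy labels takes about $n$ bits of memory, and it also takes about $n$ qubits. Bubeck and Sellke showed that fitting them with an $O(1)$-Lipschitz function of $d$-dimensional isoperimetric covariates takes $nd$ bits. We ask how many qubits it takes. The answer depends on how long the model has to last. If it must keep its fit while answering $T$ random test queries, and $d\le n\le\mathrm{poly}(d)$, then the optimal number of qubits is
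\[
\Theta\big(n\cdot\min\{d,\ \log(2+T/n)\}\big).
\]
Thus smoothness costs only a constant factor for a model that is used $O(n)$ times, and the classical price is paid only by a model that is used exponentially many times. The lower bound shows that repeated use makes any quantum memory behave classically, even one that repairs itself. The upper bound stores the span of the positive examples as a state of fermions.
\end{abstract}

\section{Introduction}

The law of robustness of Bubeck and Sellke \cite{BS21} puts a price on smoothness. About $n$ parameters are enough to memorize $n$ noisy labels, but for isoperimetric inputs in $\R^d$ an $L$-Lipschitz model needs about $nd/L^2$. The proof is a union bound over the functions that the model can express, so the quantity it controls is the number of bits in which the trained model is stored. Is the price the same if the model is stored in qubits? One might expect so, since $q$ qubits hold only $O(q)$ retrievable labels \cite{Nay99}. On the other hand they have a continuum of states, and the union bound is no longer available.

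We answer this question up to constant factors. The answer involves a quantity that plays no role in the classical law. Reading a quantum memory disturbs it, so one has to say how many times the model will be used. It turns out that the logarithm of the number of uses per training point takes the place of the dimension.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:inf}
Consider $n$ i.i.d.\ labeled examples in $\R^d\times[-1,1]$, and suppose that:
\begin{enumerate}
\item The covariates are isoperimetric, centered, and of at least unit scale.
\item The noise level $\sigma^2=\E[\mathrm{Var}(y|x)]$ is a positive constant.
\item The sample size satisfies $d\le n\le\mathrm{poly}(d)$.
\end{enumerate}
Then the least number of qubits in an $O(1)$-Lipschitz model whose training error stays below $\sigma^2/2$ while it answers $T$ random test queries is
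\[
\Theta\big(n\cdot\min\{d,\ \log(2+T/n)\}\big).
\]
\end{theorem}

\begin{remark}
For $T=O(n)$ the theorem gives $O(n)$ qubits, which is the order needed with no smoothness requirement at all. Not even a factor $\log d$ remains. In the other direction, a $q$-qubit model that survives $n\exp(Cq/n)$ queries, for a large constant $C$, obeys the classical law $L\gtrsim\sqrt{nd/q}$.
\end{remark}

\begin{remark}
The lower bound holds for all $n$, $d$ and $L$, and for mixtures of isoperimetric measures. It reads $q\gtrsim n\min\{d/L^2,\log(2+T/n)\}$. On the sphere, for $1\lesssim L\le\sqrt d$, the first term is attained up to logarithms by the classical construction in \cite[Remark~1.1]{BS21}. Our construction attains the second, so the whole tradeoff is determined.
\end{remark}

\subsection{Quantum models}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A \emph{state} is a positive semidefinite matrix of trace one.

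\begin{definition}\label{def:model}
A \emph{$q$-qubit model} consists of a Hilbert space of dimension at most $2^q$ and, for each $x\in\R^d$, operators $K_{x,1},\dots,K_{x,J}$ on it with $\sum_jK_{x,j}^*K_{x,j}=I$, together with answers $o_{x,j}\in[-1,1]$. All of these are Borel in $x$.

When $x$ is queried in the state $\rho$, outcome $j$ has probability $\tr(K_{x,j}\rho K_{x,j}^*)$. The model then answers $o_{x,j}$, and its state becomes proportional to $K_{x,j}\rho K_{x,j}^*$. The mean answer is $\tr(\rho M(x))$, where
\[
M(x)=\sum_j o_{x,j}K_{x,j}^*K_{x,j}.
\]
The model is \emph{$L$-Lipschitz} if $\|M(x)-M(x')\|\le L|x-x'|$ for all $x,x'$. Equivalently, the mean answer is an $L$-Lipschitz function of $x$ in every state.
\end{definition}

This is the general form of a quantum measurement with finitely many outcomes. In particular the model may rewrite its memory, correct errors, or learn from the queries.

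A \emph{training rule} is any measurable map from the sample $S=(x_i,y_i)_{i\le n}$ to a state $\rho_S$. Test queries are drawn independently from the law $\mu$ of the covariates. On average, one of them acts by $\Phi(\rho)=\E_{x\sim\mu}\sum_jK_{x,j}\rho K_{x,j}^*$. The mean answer and the training error after $t$ test queries are
\[
f_t(x)=\tr\big(\Phi^t(\rho_S)M(x)\big),\qquad
\err_t=\E_S\,\frac1n\sum_{i=1}^n\big(f_t(x_i)-y_i\big)^2 .
\]
For labels in $\{-1,1\}$, a small value of $\err_t$ means that a single query at a random training point is likely to return an answer of the correct sign.

A class of $2^q$ functions, each $L$-Lipschitz, is the special case in which a query reads the memory in the standard basis. Then $f_t$ does not depend on $t$, and we are in the setting of \cite[Theorem~2]{BS21}. This is why we ask for smoothness in every state. A mixed state can hide a classical coin, and an average of steep functions can be smooth. Definition~\ref{def:model} gives no credit for such secrecy: its guarantee holds whatever an adversary has learned about the memory.

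As in \cite{BS21}, we count only what depends on the data. The fixed description of the model and the workspace used during a query are free. Our trained states still take $\widetilde\Omega(nd)$ classical parameters to describe, as \cite{BS21} requires. What shrinks is the physical memory that holds them, which we assume to be noiseless between queries.

\subsection{Related work}

The law of robustness was conjectured for two-layer networks in \cite{BLN21} and proved for general classes with polynomially bounded parameters in \cite{BS21}. Later work has relaxed the assumptions on the covariates \cite{WHZ23,Pet26} and on the weights \cite{Shm26}. All of these results concern classical models. To our knowledge the question has not been considered for quantum memory.

Without smoothness the answer is known. Nayak's bound for random access codes \cite{Nay99} shows that $\Omega(n)$ qubits are needed. Aaronson \cite{Aar07} derived generalization bounds for quantum states from such codes, and Hashemian \cite{Has26} recently applied Nayak's bound to nearest neighbor sketches. These bounds involve neither the Lipschitz constant nor the number of uses.

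The closest precursor of our upper bound is quantum fingerprinting \cite{BCWW01}, which stores a vector in $O(\log d)$ qubits. It already suggests that the factor $d$ can be avoided. However, one fingerprint per example costs $n\log d$ qubits, and one would still have to search through the $n$ fingerprints in a way that is Lipschitz in every state. We deal with both problems by antisymmetrizing. The resulting states are Slater determinants, which were used for quantum linear algebra in \cite{KP22}. Tensor powers of the data were used for interpolation in \cite{BLN21}. Protecting a state against $T$ nearly deterministic measurements with $O(\log T)$ copies is a standard idea, see \cite{Aar05}.

That quantum data can be used up is the theme of \cite{GJM24}, in the setting of communication complexity. Our lower bound is closer to the purification of quantum trajectories \cite{MK06}, and the martingale in Lemma~\ref{lem:decomp} is a version of the one in \cite{BFPP19}. We combine it with the substate theorem \cite{JRS09} and with the information-theoretic form of the union bound \cite{XR17}.

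\subsection{Isoperimetry and relative entropy}

Following \cite{BS21}, a probability measure $\mu$ on $\R^d$ is \emph{$c$-isoperimetric} if every bounded $L$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:iso}
\mu\big(|f-\E_\mu f|\ge u\big)\le2\exp\left(-\frac{du^2}{2cL^2}\right),\qquad u\ge0.
\end{equation}
By truncation this extends to all Lipschitz $f$. The unit sphere and $\mathcal N(0,I_d/d)$ are examples with $c=O(1)$. A centered random variable $F$ with the tail bound \eqref{eq:iso} satisfies $\E e^{\lambda F}\le\exp(C\lambda^2cL^2/d)$ for all real $\lambda$ \cite[Proposition~2.5.2]{Ver18}. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. Logarithms are natural.

The relative entropy of two states is $D(\rho\|\omega)=\tr\rho(\log\rho-\log\omega)$. It is jointly convex, it bounds the Kullback--Leibler divergence between the outcome laws of any measurement, and it satisfies Pinsker's inequality $\|\rho-\omega\|_1^2\le2D(\rho\|\omega)$; see \cite{Wil17}. We need one less elementary fact.

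\begin{proposition}[Substate theorem \cite{JRS09,JN12}]\label{prop:sub}
If $D(\rho\|\omega)<\infty$ and $0<\alpha<1$, then there is a state $\rho'$ with $\|\rho-\rho'\|_1\le\alpha$ and $\rho'\preceq\exp\big(C(1+D(\rho\|\omega))/\alpha^2\big)\,\omega$.
\end{proposition}

The size of the memory enters the main lower bound only through the following observation, which is used twice.

\begin{proposition}\label{prop:mart}
If $\omega_0,\dots,\omega_T$ is a martingale of states in dimension at most $2^q$, then $\sum_{t<T}\E D(\omega_{t+1}\|\omega_t)\le q$.
\end{proposition}

\begin{proof}
Almost surely the support of $\omega_{t+1}$ lies in that of $\omega_t$, and the conditional mean of $\tr\omega_{t+1}\log\omega_t$ is $\tr\omega_t\log\omega_t$. The $t$-th term therefore equals $\E H(\omega_t)-\E H(\omega_{t+1})$, where $H(\omega)=-\tr\omega\log\omega\in[0,q]$. The sum telescopes.
\end{proof}

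\section{Repeated use restores the law of robustness}

Here is the idea. Imagine an observer who sees every test query and every measurement outcome, but not the sample. Her prediction of the next answer is a classical $L$-Lipschitz function. It carries at most $q$ bits of information on the sample, so by isoperimetry it cannot fit the noise unless $q\gtrsim nd/L^2$.

She can also learn at most $q$ bits in total about the memory. So at some time before $T$ the next query teaches her only $q/T$ bits, and her prediction accounts for nearly all that the memory does at a random input. A training input is not a random input. But the memory holds only $q/n$ bits on a typical training point, so it cannot tell that point from an event of probability $e^{-O(q/n)}$. Once $q/T$ is much smaller than this probability, her prediction is accurate at the training points too.

\begin{theorem}\label{thm:lower}
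Let $(x_i,y_i)_{i\le n}$ be i.i.d.\ in $\R^d\times[-1,1]$, with noise level $\sigma^2=\E[\mathrm{Var}(y|x)]$. Let $\epsilon\in(0,1)$ and let $T\ge0$ be an integer. Assume that:
\begin{enumerate}
\item The law $\mu$ of the covariates is a mixture of $c$-isoperimetric measures $\mu_1,\dots,\mu_r$, and $n\ge Cr/\epsilon^2$.
\item An $L$-Lipschitz $q$-qubit model has a training rule with $\err_t\le\sigma^2-\epsilon$ for all $0\le t\le T$.
\end{enumerate}
Then
\[
q\ \ge\ \frac nC\,\min\left\{\frac{\epsilon^2d}{cL^2},\ \ \epsilon^4\log\Big(2+\frac Tn\Big)\right\}.
\]
\end{theorem}

Generate each example by drawing a component $\ell_i$, then $x_i\sim\mu_{\ell_i}$, and then $y_i$ given $x_i$. Throughout this section we write
\[
\zeta_i=(\ell_i,x_i,y_i),\qquad z_i=y_i-\E[y_i|x_i],\qquad
\bar\rho=\E\rho_S,\qquad\rho_i=\E[\rho_S|\zeta_i],\qquad\chi_i=\E D(\rho_i\|\bar\rho).
\]
Note that $|z_i|\le2$ and $\E[z_i|\ell_i,x_i]=0$. Expanding the square gives $\E(f_t(x_i)-y_i)^2\ge\sigma^2-2\E z_if_t(x_i)$. So, as in \cite{BS21}, the second assumption forces a correlation with the noise:
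\begin{equation}\label{eq:corr}
\frac1n\sum_{i=1}^n\E z_if_t(x_i)\ge\frac\epsilon2,\qquad0\le t\le T.
\end{equation}

The first lemma is the argument behind Nayak's bound.

\begin{lemma}\label{lem:info}
One has $\sum_i\chi_i\le q$. Consequently \eqref{eq:corr} implies $q\ge\epsilon^2n/32$.
\end{lemma}

\begin{proof}
Let $\omega_i=\E[\rho_S|\zeta_1,\dots,\zeta_i]$. By independence, $\E[\omega_i|\zeta_i]=\rho_i$ and $\E[\omega_{i-1}|\zeta_i]=\bar\rho$. Joint convexity gives $\chi_i\le\E D(\omega_i\|\omega_{i-1})$, and Proposition~\ref{prop:mart} gives the first claim. Next, by Pinsker's inequality,
\[
\E z_if_0(x_i)=\E z_i\tr\big((\rho_i-\bar\rho)M(x_i)\big)\le2\sqrt{2\chi_i}.
\]
Averaging over $i$ yields $\epsilon/2\le2\sqrt{2q/n}$.
\end{proof}

We now define the observer. A \emph{record} of length $t$ is a list $Y=(X_1,j_1,\dots,X_t,j_t)$ of queries and outcomes. Put $K_Y=K_{X_t,j_t}\cdots K_{X_1,j_1}$, and let $\nu_t$ be the $t$-th power of the product of $\mu$ with counting measure on the outcomes. Then
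\[
\int K_Y^*K_Y\,d\nu_t=I,\qquad\Phi^t(\rho)=\int K_Y\rho K_Y^*\,d\nu_t.
\]
From the initial state $\rho$, the record has law $dP_\rho=\tr(K_Y\rho K_Y^*)\,d\nu_t$. The observer's prediction is
\[
g_Y(x)=\frac{\tr\big(K_Y\bar\rho K_Y^*M(x)\big)}{\tr(K_Y\bar\rho K_Y^*)},
\]
with $g_Y=0$ if the denominator vanishes. Each $g_Y$ is $L$-Lipschitz and takes values in $[-1,1]$.

\begin{lemma}\label{lem:decomp}
Let $T\ge1$. There are a time $t<T$ and Hermitian matrices $\Delta(x)$ of norm at most $2$ such that, for every state $\rho$ and every $x$, and with records of length $t$,
\begin{equation}\label{eq:decomp}
\tr\big(\Phi^t(\rho)M(x)\big)=\E_{Y\sim P_\rho}\,g_Y(x)+\tr\big(\rho\Delta(x)\big).
\end{equation}
Moreover $\E_{x\sim\mu}\|\bar\rho^{1/2}\Delta(x)\bar\rho^{1/2}\|_1\le\sqrt{2q/T}$.
\end{lemma}

\begin{proof}
For any $t$, the matrix $\Delta(x)=\int K_Y^*\big(M(x)-g_Y(x)I\big)K_Y\,d\nu_t$ lies between $-2I$ and $2I$ and satisfies \eqref{eq:decomp}. It remains to choose $t$.

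Run the model from $\bar\rho$, let $Y_t$ be the record at time $t$, and set
\[
W_t=\frac{K_{Y_t}\bar\rho^{1/2}}{\tr(K_{Y_t}\bar\rho K_{Y_t}^*)^{1/2}},\qquad\omega_t=W_t^*W_t.
\]
The state of the memory is $W_tW_t^*$, and $\omega_t$ is also a state. Condition on $Y_t$ and on the next query $x$. Outcome $j$ has probability $p_j=\tr(W_t^*K_{x,j}^*K_{x,j}W_t)$, and it leads to $\omega_{t+1}=W_t^*K_{x,j}^*K_{x,j}W_t/p_j$. Writing $o$ for the answer and summing over $j$, we get
\[
\E[\omega_{t+1}|Y_t,x]=\omega_t,\qquad
\E[o\,(\omega_{t+1}-\omega_t)|Y_t,x]=W_t^*\big(M(x)-g_{Y_t}(x)I\big)W_t.
\]
The first identity says that $(\omega_t)$ is a martingale. By Proposition~\ref{prop:mart} and Pinsker's inequality, some $t<T$ has $\E\|\omega_{t+1}-\omega_t\|_1\le\sqrt{2q/T}$. The right side of the second identity, averaged over $Y_t$, is $\bar\rho^{1/2}\Delta(x)\bar\rho^{1/2}$. Since $|o|\le1$, the triangle inequality finishes the proof.
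\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u=q/n$, so that $u\ge\epsilon^2/32$ by Lemma~\ref{lem:info}. Suppose first that $T>q$. Take $t$ and $\Delta$ from Lemma~\ref{lem:decomp}, and given the sample let $Y\sim P_{\rho_S}$. Then
\begin{equation}\label{eq:split}
\E z_if_t(x_i)=\E z_ig_Y(x_i)+\E z_i\tr\big(\rho_i\Delta(x_i)\big).
\end{equation}

\emph{The classical term.} The law of $Y$ is $P_{\bar\rho}$, and its conditional law given $\zeta_i$ is $P_{\rho_i}$. Hence the mutual information between $\zeta_i$ and $Y$ is at most $\chi_i$. Let
\[
F(\zeta_i,Y)=z_i\big(g_Y(x_i)-\E_{\mu_{\ell_i}}g_Y\big).
\]
For each fixed record, this is a centered function of $\zeta_i$ satisfying the tail bound \eqref{eq:iso} with $2L$ in place of $L$. Under the product of the laws of $\zeta_i$ and $Y$ we thus have $\E e^{\lambda F}\le\exp(C\lambda^2cL^2/d)$. By the Donsker--Varadhan inequality, the mean of $F$ under the joint law satisfies $\lambda\E F\le\chi_i+C\lambda^2cL^2/d$ for all $\lambda>0$. So $\E F\le CL\sqrt{c\chi_i/d}$.

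The subtracted means contribute at most $\E\sum_{\ell\le r}|\sum_{i:\ell_i=\ell}z_i|\le\sqrt{rn}$ in total, by Cauchy--Schwarz. With Lemma~\ref{lem:info} we obtain
\begin{equation}\label{eq:classical}
\frac1n\sum_i\E z_ig_Y(x_i)\le\sqrt{\frac rn}+CL\sqrt{\frac{cq}{nd}}.
\end{equation}

\emph{The quantum term.} We claim that for all $a>0$, all $x$ and all states $\rho$,
\begin{equation}\label{eq:change}
|\tr(\rho\Delta(x))|\le2\alpha+e^a\|\bar\rho^{1/2}\Delta(x)\bar\rho^{1/2}\|_1,
\qquad\text{where }\alpha^2=\frac{C(1+D(\rho\|\bar\rho))}a.
\end{equation}
If $\alpha\ge1$ this follows from $\|\Delta(x)\|\le2$. Otherwise Proposition~\ref{prop:sub} gives a state $\rho'\preceq e^a\bar\rho$ with $\|\rho-\rho'\|_1\le\alpha$. Such a state has the form $e^a\bar\rho^{1/2}B\bar\rho^{1/2}$ with $0\preceq B\preceq I$, which proves \eqref{eq:change}.

Apply \eqref{eq:change} with $\rho=\rho_i$, $x=x_i$ and $a=\frac14\log(T/q)$. Since $x_i\sim\mu$, its last term has mean at most $e^a\sqrt{2q/T}=\sqrt2e^{-a}\le\sqrt{2/a}$. By Jensen's inequality and Lemma~\ref{lem:info},
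\begin{equation}\label{eq:quantum}
\frac1n\sum_i\E z_i\tr\big(\rho_i\Delta(x_i)\big)\le C\sqrt{\frac{1+u}{\log(T/q)}}.
\end{equation}

\emph{Conclusion.} We may assume that $q\le\epsilon^2nd/(CcL^2)$ with $C$ large, since otherwise the theorem holds. Then \eqref{eq:classical} is at most $\epsilon/4$. Combining \eqref{eq:corr}, \eqref{eq:split} and \eqref{eq:quantum} gives $\log(T/q)\le C(1+u)/\epsilon^2$. As $u\ge\epsilon^2/32$, it follows that
\[
\log(1+T/q)\le Cu/\epsilon^4.
\]
This inequality also holds when $T\le q$. Finally $2+T/n\le2(1+u)(1+T/q)$, so $\log(2+T/n)\le Cu/\epsilon^4$.
\end{proof}

\section{Smooth interpolation with fermions}

Consider first $n=d/100$ random points on the sphere, with labels $\pm1$. Let $V$ be the span of the positive ones, and $P_V$ the orthogonal projection onto it. The function $|P_Vx|^2$ is $2$-Lipschitz on the sphere. It equals $1$ at the positive points and is small at the negative ones. Storing $V$ classically takes order $nd$ bits, in agreement with \cite{BS21}. But the wedge product of an orthonormal basis of $V$ is a unit vector in a space of dimension $2^d$, and one measurement of this vector returns a bit with mean $|P_Vx|^2$. So $d$ qubits suffice.

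For larger $n$ we first map the data to a higher dimension $m$. Increasing $m$ also makes the memory last longer, because a random query is then less likely to touch $V$. The number of qubits grows only like $n\log(m/n)$.

\begin{theorem}\label{thm:upper}
For each integer $\kappa\ge1$ there is a constant $L_\kappa$, and for all $c>0$ and $\epsilon\in(0,1)$ there is a constant $C_0=C_0(\kappa,c,\epsilon)$, with the following property. Assume that:
\begin{enumerate}
\item The measure $\mu$ is $c$-isoperimetric, with $\E_\mu x=0$ and $\E_\mu|x|\ge3/4$.
\item $C_0\le d\le n\le d^\kappa$.
\end{enumerate}
Then for every $T\ge0$ there is an $L_\kappa$-Lipschitz model on
\[
q\le C_0\,n\min\{d,\ \log(2+T/n)\}
\]
qubits, and a training rule, such that $\err_t\le\epsilon$ for all $0\le t\le T$ and every distribution of the labels in $[-1,1]$.
\end{theorem}

The first assumption covers the sphere and $\mathcal N(0,I_d/d)$. Some lower bound on the scale is needed, since a point mass is isoperimetric. In this section $d$ is large in terms of $\kappa,c,\epsilon$, and we fix
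\[
\eta=\epsilon/100,\qquad k=3\kappa+1.
\]
It is enough to treat labels in $\{-1,1\}$. For general labels, draw independent signs with means $y_i$ and average the resulting trained states. Since $f_t$ is linear in the state, Jensen's inequality shows that the error does not increase.

\subsection{Features}

Let $\Pi(v)=v/\max(1,|v|)$, which is a $1$-Lipschitz map, and put $\hat x=\Pi(2x)$. Applying \eqref{eq:iso} to the norm shows that $|\hat x|=1$ with probability at least $1-2e^{-d/(32c)}$.

\begin{lemma}\label{lem:features}
There is a constant $C_\kappa$ such that for each integer $m\in[C_\kappa d,\,d^{3\kappa}]$, some $8k$-Lipschitz map $\varphi$ from $\R^d$ to the unit ball of $\R^m$ satisfies
\[
\E_\mu|\varphi|^2\ge1-\eta,\qquad\tr\Sigma^2\le\frac{12}m,\qquad\text{where }\Sigma=\E_\mu\varphi\varphi^{\top}.
\]
\end{lemma}

\begin{proof}
Let $G$ be an $m\times d^k$ matrix of independent $\mathcal N(0,1/m)$ entries, and let $\varphi(x)=\Pi(G\hat x^{\otimes k})$. We show that each of the three requirements fails with probability at most $1/4$.

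Let $\Lambda$ be the supremum of $|G(v_1\otimes\cdots\otimes v_k)|$ over unit vectors. By multilinearity, $\Lambda$ is at most twice the maximum over $k$-tuples from a $\frac1{2k}$-net of the sphere. We can take the number of tuples to be at most $(1+4k)^{kd}$, and each gives a value above $2$ with probability at most $e^{-m/2}$. So for large $C_\kappa$ we have $\Lambda\le4$ with probability at least $3/4$. Changing one tensor factor at a time then gives $\Lip(\varphi)\le8k$.

For a unit vector $a$ we have $\E_G\big||Ga|^2-1\big|\le\sqrt{2/m}$. Hence $\E_G\E_\mu(1-|\varphi|^2)\le\sqrt{2/m}+2e^{-d/(32c)}\le\eta/4$, and Markov's inequality applies.

Finally let $x,x'\sim\mu$ be independent, so that $\tr\Sigma^2=\E\langle\varphi(x),\varphi(x')\rangle^2$. For $a,b$ in the unit ball we have $\E_G\langle Ga,Gb\rangle^2\le\langle a,b\rangle^2+2/m$. Also $\Pi$ multiplies each vector by a scalar in $(0,1]$. Therefore
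\[
\E_G\tr\Sigma^2\le4^k\,\E\langle x,\hat x'\rangle^{2k}+\frac2m.
\]
Given $x'$, the function $\langle x,\hat x'\rangle$ is centered and $1$-Lipschitz. By \eqref{eq:iso} the first term is $O_{k,c}(d^{-k})$, which is at most $d^{-3\kappa}\le1/m$ for large $d$. Markov's inequality applies again.
\end{proof}

Fix such a map $\varphi$. Given the sample, define
\[
V=\mathrm{span}\{\varphi(x_i):y_i=1\},\qquad\pi(x)=|P_V\varphi(x)|^2.
\]

\begin{lemma}\label{lem:fit}
Let $m\ge12n/\eta^2$. Then $\E_\mu\pi\le\eta$ for every sample, and $\E_S\big|\pi(x_i)-\frac{1+y_i}2\big|\le2\eta$ for every $i$.
\end{lemma}

\begin{proof}
Every subspace $U$ of dimension at most $n$ satisfies
\[
\E_\mu|P_U\varphi|^2=\tr(P_U\Sigma)\le\sqrt{n\tr\Sigma^2}\le\eta.
\]
This gives the first claim. If $y_i=1$, the error in the second claim is $1-|\varphi(x_i)|^2$. If $y_i=-1$, it is at most $|P_U\varphi(x_i)|^2$, where $U=\mathrm{span}\{\varphi(x_j):j\ne i\}$ is independent of $x_i$. Each of these two quantities has mean at most $\eta$.
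\end{proof}

\subsection{The memory}

Our Hilbert space is $\mathcal H=\bigoplus_{j=0}^n\bigwedge^j\mathbb C^m$, of dimension at most $(em/n)^n$. For a subspace $U\subset\R^m$ of dimension at most $n$, let $\psi_U\in\mathcal H$ be the wedge product of an orthonormal basis. It is a unit vector, defined up to sign.

For $v\in\R^m$, let $a(v)$ be the adjoint of $\psi\mapsto v\wedge\psi$ on the exterior algebra. The operator $N(v)=a(v)^*a(v)$ preserves degrees, so it acts on $\mathcal H$. For a unit vector $v$, complete $v$ to an orthonormal basis. Then $N(v)$ is the projection onto the span of those wedge products of basis vectors that contain $v$. We use three standard facts.
\begin{enumerate}
\item[(a)] On the unit ball, $0\preceq N(v)\preceq I$ and $\|N(v)-N(v')\|\le2|v-v'|$. Indeed $a(v)$ is linear in $v$ and has norm $|v|$.
\item[(b)] $\langle\psi_U,N(v)\psi_U\rangle=|P_Uv|^2$. Indeed, if $(e_j)$ is an orthonormal basis of $U$, then $a(v)\psi_U=\sum_j\pm\langle v,e_j\rangle\bigwedge_{l\ne j}e_l$.
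\item[(c)] For a unit vector $v$, the operator $I-2N(v)$ is the action on $\mathcal H$ of the reflection $R_v=I-2vv^{\top}$. In particular it maps $\psi_U$ to $\pm\psi_{R_vU}$.
\end{enumerate}
Fact (a) is the reason for using fermions. By the exclusion principle the Lipschitz constant does not grow with the number of stored points.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Whenever Lemma~\ref{lem:fit} applies, $\pi$ is $16k$-Lipschitz with $\mu$-mean at most $1/12$. By \eqref{eq:iso} there is then $\beta=\beta(\kappa,c)>0$ such that, for every sample,
\begin{equation}\label{eq:rare}
\mu(\pi>1/6)\le2e^{-2\beta d}.
\end{equation}
We distinguish three ranges of $T$. In the first two, $\log(2+T/n)=O(d)$. In the third, $\log(2+T/n)=\Omega(d)$.

\medskip
\emph{Case 1: $T\le n^2$.} Take $m=\lceil(C_\kappa+12\eta^{-2})(n+T)\rceil$, which is at most $d^{3\kappa}$. The space $\mathcal H$ fits in $O(n\log(2+T/n))$ qubits. The trained state is $\psi_V\psi_V^*$.

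On query $x$, put $v=\varphi(x)$. With probability $|v|^2$, measure the projection $N(v/|v|)$ and answer $+1$ if the result is $1$. In all other cases answer $-1$. Then
\[
M(x)=2N(\varphi(x))-I.
\]
By (a) this model is $32k$-Lipschitz. By (b) we have $f_0=2\pi-1$, so Lemma~\ref{lem:fit} gives $\err_0\le8\eta$.

Measuring a projection $N$ and forgetting the result has the same effect as conjugating by $I-2N$ with probability $1/2$. By (c), a query therefore acts on average by reflecting the stored subspace through $R_{v/|v|}$ with probability $|v|^2/2$, and leaving it alone otherwise. This random orthogonal matrix has mean $I-vv^{\top}$ given $x$, and hence mean $I-\Sigma$. It follows that
\[
f_t(x)=2\,\E_O|P_VO^{\top}\varphi(x)|^2-1,
\]
where $O$ is a random orthogonal matrix, independent of the sample, with $\E O=(I-\Sigma)^t\succeq I-t\Sigma$. With $v_i=\varphi(x_i)$ we get
\[
\big(f_t(x_i)-f_0(x_i)\big)^2\le16\,\E_O|O^{\top}v_i-v_i|^2\le32\,t\,\langle v_i,\Sigma v_i\rangle.
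\]
For $t\le T$, the right side has mean $32\,t\tr\Sigma^2\le32\eta^2$. Hence $\err_t\le16\eta+64\eta^2\le\epsilon$.

\medskip
\emph{Case 2: $n^2<T\le e^{\beta d}$.} Take $m=\lceil(C_\kappa+12\eta^{-2})n\rceil$ and use $s=\lceil36\log T\rceil$ copies of $\mathcal H$. This is $O(n\log(T/n))$ qubits. The trained state is $\Psi\Psi^*$, where $\Psi=\psi_V^{\otimes s}$.

Let $\bar N(x)$ be the average of the $s$ operators obtained by letting $N(\varphi(x))$ act on one copy. Fix a smooth $h:\R\to[0,1]$ that is $0$ below $1/3$ and $1$ above $2/3$, and put $Q(x)=h(\bar N(x))$. A query has the two operators $Q(x)^{1/2}$ and $(I-Q(x))^{1/2}$, with answers $+1$ and $-1$ respectively. Thus $M(x)=2Q(x)-I$.

Since $h'$ is smooth and compactly supported, $h'(u)=\int e^{i\theta u}b(\theta)\,d\theta$ with $b$ integrable. For Hermitian $A,B$ we then have
\[
\|h(A)-h(B)\|\le\int\frac{\|e^{i\theta A}-e^{i\theta B}\|}{|\theta|}\,|b(\theta)|\,d\theta\le\|b\|_{L^1}\|A-B\|.
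\]
So the model is $O(k)$-Lipschitz, whatever the value of $s$.

In the state $\Psi$, the observable $\bar N(x)$ is distributed as an average of $s$ independent variables in $[0,1]$ with mean $\pi(x)$. By Hoeffding's inequality, $\langle\Psi,Q(x)\Psi\rangle$ is at most $e^{-s/18}\le T^{-2}$ when $\pi(x)\le1/6$, and at least $1-T^{-2}$ when $\pi(x)\ge5/6$. Together with Lemma~\ref{lem:fit}, Markov's inequality and \eqref{eq:rare}, this gives
\[
\err_0\le48\eta+4T^{-4},\qquad\E_{x\sim\mu}\langle\Psi,Q(x)\Psi\rangle\le3T^{-2}.
\]
Let $\bar K=\E_{x\sim\mu}(I-Q(x))^{1/2}$. Then $0\preceq\bar K\preceq I$, and $\bar K^t\succeq I-t(I-\bar K)\succeq I-t\,\E_\mu Q$. Keep only the records in which all answers are $-1$. Jensen's inequality and the independence of the queries give, for $t\le T$,
\[
\langle\Psi,\Phi^t(\Psi\Psi^*)\Psi\rangle\ge\langle\Psi,\bar K^t\Psi\rangle^2\ge1-\frac6T.
\]
Every state $\rho$ satisfies $\|\rho-\Psi\Psi^*\|_1^2\le4(1-\langle\Psi,\rho\Psi\rangle)$, by the Fuchs--van de Graaf inequality \cite{Wil17}. Hence $(f_t-f_0)^2\le24/T$ everywhere, and $\err_t\le96\eta+56/T\le\epsilon$.

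\medskip
\emph{Case 3: $T>e^{\beta d}$.} Here a classical memory suffices, as in \cite[Remark~1.1]{BS21}. Fix a $\frac14$-net of the unit ball with at most $9^d$ points. Store the set $Z$ of nearest net points to those $\hat x_i$ with $y_i=1$, which takes $O(nd)$ bits. Answer $2-4\,\mathrm{dist}(\hat x,Z)$, clipped to $[-1,1]$. This function is $8$-Lipschitz for every $Z$, and reading does not change the memory.

The fit is exact when the $\hat x_i$ have pairwise distances at least $1$. This holds if $|x_i|\ge1/2$ and $|\langle x_i,\hat x_j\rangle|\le1/4$ for all $i\ne j$. By \eqref{eq:iso} these conditions fail with probability at most $2n^2e^{-d/(32c)}\le\epsilon/4$.
\end{proof}

\begin{remark}
For $T$ up to a small multiple of $n$, the model of Case 1 also tolerates arbitrary adaptive queries. To see this for labels $\pm1$, let $v$ be a unit vector not orthogonal to $V$, and write $\psi_V=e\wedge\psi_{V\cap v^\perp}$. Measuring $N(v)$ changes only the factor $e$. So after any $T$ queries and outcomes the state is some $\psi_{V'}$, where $P_{V'}-P_V$ has rank at most $2T$ and norm at most $1$. By Cauchy--Schwarz,
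\[
\frac1n\sum_i|\langle v_i,(P_{V'}-P_V)v_i\rangle|\le\frac{\sqrt{2T}}n\Big(\sum_{i,j}\langle v_i,v_j\rangle^2\Big)^{1/2}.
\]
The right side has mean at most $2\sqrt{T/n}$. For $T\gg n$ adversarial queries, Theorem~\ref{thm:lower} still gives a lower bound, but we do not know whether it is tight.
\end{remark}

\section{Generalization and hybrid memories}

In \cite[Section~4]{BS21} the law is recast as a bound on the Rademacher complexity
\[
\Rad(\mathcal F)=\frac1n\,\E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\xi_if(x_i)\Big|,
\]
where the $\xi_i$ are independent uniform signs. Under isoperimetry, each bit of a Lipschitz model contributes only $cL^2/d$ of its usual share. Theorem~\ref{thm:upper} shows that qubits receive no such discount. We now show that the bits keep theirs when some qubits are added. So a small quantum register does not help a large classical model, even for a single use.

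A \emph{hybrid memory} with $p$ bits and $q$ qubits is a family of $q$-qubit models $M_w$, indexed by $w\in\{0,1\}^p$. Let $\mathcal F_L$ consist of those functions $x\mapsto\tr(\rho M_w(x))$ that are $L$-Lipschitz. Here we do not assume that the other states give smooth functions.

We use the inequality of Ahlswede and Winter \cite{AW02} in the following form. For independent Hermitian matrices $X_i$ of size at most $2^q$, and for $\theta>0$,
\begin{equation}\label{eq:AW}
\E\Big\|\sum_iX_i\Big\|\le\frac1\theta\Big(q+1+\sum_i\log\max_\pm\big\|\E e^{\pm\theta X_i}\big\|\Big).
\end{equation}

\begin{lemma}\label{lem:rad}
If $\mu$ is a mixture of $r$ measures, each $c$-isoperimetric, then
\[
\Rad(\mathcal F_L)\le C\sqrt{\frac{r+q+cL^2p/d}n}.
\]
\end{lemma}

\begin{proof}
Let $\ell_i$ be the component of $x_i$. Subtracting $\E_{\mu_{\ell_i}}f$ from each $f(x_i)$ changes the expected supremum by at most $\E\sum_\ell|\sum_{i:\ell_i=\ell}\xi_i|\le\sqrt{rn}$. Now condition on the signs and the components. Let $Z_w$ be the supremum of $|\sum_i\xi_i(f(x_i)-\E_{\mu_{\ell_i}}f)|$ over the members of $\mathcal F_L$ that come from $M_w$, or $0$ if there are none.

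We have $Z_w\le\|\sum_iX_i\|$, where $X_i=\xi_i(M_w(x_i)-\E_{\mu_{\ell_i}}M_w)$. These matrices are independent and centered, with norm at most $2$. So $\|\E e^{\pm\theta X_i}\|\le\cosh2\theta\le e^{2\theta^2}$, and \eqref{eq:AW} gives $\E Z_w\le\sqrt{8n(q+1)}$.

On the other hand, $Z_w$ is $L$-Lipschitz in each $x_i$. Given the past, the $i$-th increment of its Doob martingale is thus a centered $L$-Lipschitz function of $x_i$. By \eqref{eq:iso}, $\E e^{\lambda(Z_w-\E Z_w)}\le\exp(C\lambda^2ncL^2/d)$. Therefore $\E\max_w(Z_w-\E Z_w)\le CL\sqrt{cnp/d}$. Adding the three bounds proves the lemma.
\end{proof}

Suppose that a training rule with values in $\mathcal F$ has expected error at most $\sigma^2-\epsilon$. Given the covariates, each $z_i$ is dominated by $2\xi_i$ in convex order. So \eqref{eq:corr} with $t=0$ gives
\begin{equation}\label{eq:radfit}
\Rad(\mathcal F)\ge\epsilon/4.
\end{equation}
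By Lemma~\ref{lem:rad}, a hybrid memory with $q+r\le\epsilon^2n/C$ therefore needs $p\ge\epsilon^2nd/(CcL^2)$ bits, exactly as in the classical law. The saving in Theorem~\ref{thm:upper} appears only once there are $\Omega(n)$ qubits.

\appendix

\section{Necessity of a Polynomial Sample Size}

Theorem~\ref{thm:upper} assumes $n\le\mathrm{poly}(d)$. This restriction cannot be removed: beyond it, a model with $O(n)$ qubits has unbounded Lipschitz constant even for $T=0$. The reason is that fitting $n$ labels requires polynomials of degree about $\log n/\log d$, a threshold familiar from kernel methods \cite{GMMM21}.

\begin{theorem}
Let $\mu=\mathcal N(0,I_d/d)$ with $d\ge2$, and let $n\ge(8/\epsilon)^4$. If an $L$-Lipschitz $q$-qubit model has a training rule with $\err_0\le\sigma^2-\epsilon$, then
\[
L\ \ge\ \frac1C\sqrt{\frac{\log n}{\log d}}\ \exp\left(-\frac{C(q+1)}{\epsilon^2n}\right).
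\]
\end{theorem}

\begin{proof}
We may take $L>0$. Put
\[
k=1+\left\lfloor\frac{\log n}{2\log(3d+3)}\right\rfloor,\qquad\theta=\log\frac k{L^2}.
\]
There is nothing to prove unless $\theta\ge1$. Let $h=(h_1,\dots,h_B)$ be an orthonormal basis in $L^2(\mu)$ of the polynomials of degree less than $k$. Then $B\le(d+1)^{k-1}\le\sqrt n$, and Gaussian hypercontractivity gives $\E|h|^4\le9^{k-1}B^2\le n$.

Write $M=M^-+M^+$, where $M^-=\sum_jh_jM_j$ and $M_j=\E_\mu[h_jM]$. For a unit vector $\psi$, Bessel's inequality gives $\sum_j|M_j\psi|^2\le1$. This has two consequences:
\[
\E\Big\|\sum_i\xi_iM^-(x_i)\Big\|\le\E\Big|\sum_i\xi_ih(x_i)\Big|\le\sqrt{nB}\le n^{3/4},
\]
\[
\E\Big\|\sum_iM^-(x_i)^2\Big\|\le\E\Big\|\sum_ih(x_i)h(x_i)^{\top}\Big\|\le n+\sqrt{n\,\E|h|^4}\le2n.
\]
As $(M^+)^2\preceq2I+2(M^-)^2$, we also get $\E\|\sum_iM^+(x_i)^2\|\le6n$.

The function $F(x)=M(x)\psi$ is $L$-Lipschitz. Its Hermite components $F_l$ thus satisfy
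\[
\sum_ll\,\E|F_l|^2=\frac1d\sum_{j\le d}\E|\partial_jF|^2\le L^2.
\]
Since this holds for every unit vector $\psi$, we have $\E_\mu(M^+)^2\preceq(L^2/k)I=e^{-\theta}I$.

For $R>0$, let $Y_i$ be the matrix $M^+(x_i)$ with its eigenvalues outside $[-R,R]$ replaced by zero. Then $\pm(M^+(x_i)-Y_i)\preceq M^+(x_i)^2/R$, so $\E\|\sum_i\xi_i(M^+(x_i)-Y_i)\|\le6n/R$. Next, $\cosh(\theta u)\le1+e^\theta u^2$ for $|u|\le1$, which gives $\|\E e^{\pm\theta\xi_iY_i/R}\|\le1+R^{-2}$. By \eqref{eq:AW} and $\theta\ge1$,
\[
\E\Big\|\sum_i\xi_iY_i\Big\|\le\frac{R(q+1)}\theta+\frac nR.
\]
We add the three contributions, optimize over $R$, and apply \eqref{eq:radfit}:
\[
\frac\epsilon4\le\frac1n\,\E\Big\|\sum_i\xi_iM(x_i)\Big\|\le n^{-1/4}+6\sqrt{\frac{q+1}{n\theta}}.
\]
Since $n^{-1/4}\le\epsilon/8$, this gives $\theta\le C(q+1)/(\epsilon^2n)$. The theorem follows from $L^2=ke^{-\theta}$.
\end{proof}

\end{document}
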